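\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\tU}{\widetilde{U}}

\begin{document}
\title{The Exact Threshold of Iterated RPA Decoding of Reed-Muller Codes Over the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the noise threshold of the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe over the binary symmetric channel BSC$(p)$. We treat the hard-decision decoder with all one-dimensional projections, any number of iterations, and ties broken by a noise-independent priority order. For Reed-Muller codes RM$(m,r)$ with $2\le r\le(1-\delta)m$ and minimum distance $d$, the threshold as $m\to\infty$ is
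\[
d\,(1-2p)^{2^r}=\tfrac14\ln d .
\]
Above it, the error probability decays faster than any power of the blocklength. For fixed $r$, the bound of Rameshwar and Lalitha needs the constant $8(r+1)$ in place of $\frac14$. Below the threshold, the decoder returns the received word unchanged with high probability. Further iterations therefore do not move the threshold, and this decoder achieves no positive rate over any fixed noisy BSC.
\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes \cite{reed,muller} consist of the truth tables of low-degree polynomials over $\mathbb F_2$. Under optimal decoding they achieve the capacity of the erasure channel \cite{kud} and of every binary memoryless symmetric (BMS) channel \cite{reeves,abbesandon}. This makes it natural to ask how much of that performance explicit decoders can deliver.

Reed's algorithm \cite{reed} handles fewer errors than half the minimum distance. The Fast Hadamard Transform (FHT) gives maximum likelihood (ML) decoding of first-order codes \cite{fht}. Sidel'nikov and Pershakov \cite{sp} and Dumer \cite{dumer} gave decoders that correct far more random errors at low rates. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} projects the received word in every direction, decodes the projections recursively, takes a vote, and repeats. In simulations on short codes it comes close to ML decoding.

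Rameshwar and Lalitha \cite{RL} bounded the error probability of RPA decoding of RM$(m,r)$ over the binary symmetric channel BSC$(p)$. With $N=2^m$, $d=2^{m-r}$ and $\theta=1-2p$, the strongest form of their main theorem is
\begin{equation}\label{eq:RL}
\Perr\le 32N^{r+1}\exp\big(-d\,\theta^{2^r}/8\big).
\end{equation}
For fixed $p$, this tends to zero for orders up to about $\log_2 m$. Fathollahi, Rameshwar and Lalitha \cite{FRL} obtained the same growth rate over BMS channels. Other recent work treats error patterns of small weight \cite{coset,RK} and an approximate density evolution for a related soft-decision decoder \cite{LRG}. The proofs in \cite{RL,FRL} require every projection to be decoded correctly in one iteration, and both papers suggest that an analysis of several iterations could do better. The paper \cite{RL} asks for the largest decodable order, whether a positive rate is achievable, and whether RPA can improve on the decoding radius of Dumer's algorithm.

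We answer these questions for the hard-decision decoder with one-dimensional projections, when ties are broken by a priority order. For $2\le r\le(1-\delta)m$ and any iteration limit, we show that decoding succeeds when $d\theta^{2^r}\ge(\frac14+\epsilon)\ln d$ and fails when $d\theta^{2^r}\le(\frac14-\epsilon)\ln d$. A single first-order projection is decodable only from $d\theta^{2^r}\approx\ln d$ onwards. Near its threshold, the decoder thus succeeds although almost all of these projections are decoded incorrectly.

The proof splits the vote on a symbol of a second-order code into three parts. The correctly decoded projections supply a signal. Every projection also leans slightly towards the symbol that was received, because that symbol was part of its input. The remainder is noise with a Gaussian tail. The threshold is the point where the first two parts balance. The second part resembles the Onsager reaction term of spin glass theory \cite{TAP} and the feedback that extrinsic updates remove in belief propagation, whose relation to RPA is discussed in \cite{lian}. The main difficulty is that the projections are dependent and their decisions are discontinuous. We handle it with a Khintchine-type inequality for these decisions (Lemma \ref{lem:khin}).

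\section{Notation and Preliminaries}
\subsection{Notation}
We write bits as signs $\pm1$, and $\one$ is the all-ones word. For $G=\mathbb F_2^\ell$ and $s\in G$, let $\chi_s(x)=(-1)^{s\cdot x}$. A \emph{half-space} is the complement of a linear hyperplane of $G$. Note that $\ell$ half-spaces cover $G\setminus\{0\}$. Sums over directions $a,b$ run over nonzero vectors. We put $t_+=\max\{t,0\}$ and $\|X\|_K=(\E|X|^K)^{1/K}$.

Let $n=|G|\to\infty$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$. As in \cite{EKY}, we write $X\prec\alpha$ or $X=O_\prec(\alpha)$ if $|X|\le n^{\eta}\alpha$ w.o.p.\ for every fixed $\eta>0$. All such bounds are uniform in the parameters not declared fixed, so they pass to maxima over polynomially many indices. In our uses, $|X|$ and $1/\alpha$ are at most a power of $n$. Hence $X\prec\alpha$ is equivalent to $\|X\|_K\le n^{o(1)}\alpha$ for every fixed $K$. Constants $C$ depend only on fixed parameters.

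\subsection{Reed-Muller Codes}
The code RM$(m,r)$ consists of the functions $(-1)^{h}$ on $\mathbb F_2^m$, where $h$ is a polynomial of degree at most $r$. It has length $N=2^m$ and minimum distance $d=2^{m-r}$. The \emph{projection} of a word $y$ in the direction $b\ne0$ is
\[
z_b(x)=y(x)y(x+b),
\]
viewed as a word with one symbol for each coset $\{x,x+b\}$. Projections of codewords lie in RM$(m-1,r-1)$. If the symbols of $y$ are i.i.d.\ with mean $\tau$, those of $z_b$ are i.i.d.\ with mean $\tau^2$.

\subsection{System Model and the RPA Decoder}\label{sec:model}
A codeword is sent over the BSC$(p)$, where $p\in(0,\frac12)$ may depend on $m$. Fix an iteration limit $M\ge1$. A call of order $1$ uses the FHT to return a codeword of largest correlation with its input. A call of order $r\ge2$ with input $y$ performs the following iteration.
\begin{enumerate}
\item For each $b\ne0$, decode $z_b$ by a call of order $r-1$ (a \emph{child}), obtaining $\widehat z_b$.
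\item For all $x$ simultaneously, replace $y(x)$ by the sign of the odd integer
\[
S(x)=\sum_b y(x+b)\,\widehat z_b(x).
\]
\end{enumerate}
The call returns its current word once an iteration changes nothing, or after $M$ iterations. This is \cite[Alg.~1]{RL} with one-dimensional subspaces. We say that a call \emph{stalls} if its first iteration changes nothing, so that it returns its input. By induction on the order, every codeword is returned unchanged. We write $\Perr$ for the probability that the output differs from the transmitted codeword.

Each FHT call breaks ties by a priority order on its codewords, which is either fixed or drawn independently of the noise. This includes lexicographic and uniformly random tie-breaking. We condition on these orders. Multiplying the input by a codeword only relabels the codewords and the orders, and all our estimates are uniform in the orders. We may therefore assume that $\one$ is sent, so the received symbols are i.i.d.\ with mean $\theta=1-2p$.

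\subsection{Concentration Inequalities}
Let $y:G\to\{\pm1\}$ have i.i.d.\ symbols of mean $\tau\in[0,\frac12]$, and put $w=y-\tau$. For a function $F$ of $y$, let
\[
\partial_xF=\tfrac12\big(F|_{y(x)=1}-F|_{y(x)=-1}\big),\qquad\text{so that}\qquad \E[w(x)F]=(1-\tau^2)\,\E\,\partial_xF.
\]
For a function $\phi$ of $z_b$, let $\Delta_x\phi$ be the same difference taken in the symbol $z_b(x)$. Then $\partial_x\phi=y(x+b)\Delta_x\phi$. A bound $F\prec\alpha$ remains true when boundedly many symbols are set to given values, because each value has probability at least $\frac14$.

Besides Hoeffding's lemma and inequality \cite{hoeffding}, we use three known results.
\begin{itemize}
\item \emph{Talagrand's inequality} \cite{talagrand}. A convex function of independent signs that is $L$-Lipschitz in the Euclidean norm deviates from its median by $t$ or more with probability at most $4e^{-t^2/(16L^2)}$.
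\item \emph{Moderate deviations} \cite{feller}. A sum of $n/2$ independent signs, whose means tend to zero uniformly, exceeds its mean by at least $a\sqrt{n\ln n}$ with probability $n^{-a^2+o(1)}$, uniformly for bounded $a\ge0$.
\item \emph{The moment Efron--Stein inequality} \cite{BBLM}. For $K\ge2$,
\begin{equation}\label{eq:ES}
\|F-\E F\|_K\le C_K\Big\|\Big(\sum_x(\partial_xF)^2\Big)^{1/2}\Big\|_K.
\end{equation}
\end{itemize}
The next lemma is a variant of a theorem of Bousquet, Klochkov and Zhivotovskiy \cite[Thm.~4]{BKZ}, and its proof is their dyadic argument.

\begin{lemma}\label{lem:div}
Let $I\subseteq G$, and let $\mathcal A\subseteq G\setminus\{0\}$ have bounded size. Suppose that $R_u\prec\alpha_1$ for $u\in I$, and that $\partial_xR_u\prec\alpha_2$ for all $u,x\in I$ with $u+x\notin\mathcal A$. Then
\[
\sum_{u\in I}w(u)R_u\prec\sqrt n\,\alpha_1+n\alpha_2,\qquad
\sum_{u\in I}y(u)R_u\prec(\sqrt n+\tau n)\alpha_1+n\alpha_2 .
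\]
\end{lemma}
\begin{proof}
The second bound follows from the first. Split $I$ greedily into $|\mathcal A|+1$ classes, none containing two points with sum in $\mathcal A$. Treating the classes separately, we may assume $\mathcal A=\emptyset$.

Take nested subspaces $G_j$ of dimensions $j=0,\dots,\ell$. Let $R_u^j$ be the expectation of $R_u$ over the symbols in the block $I\cap(u+G_j)$. Replacing each $R_u$ by $R_u^0$ costs $O_\prec(n\alpha_2)$. Jensen's inequality and a conditional use of \eqref{eq:ES} give $R_u^j-R_u^{j+1}\prec2^{j/2}\alpha_2$. For $u$ in a block $I'$ of level $j$, these differences do not depend on the symbols in $I'$. Another conditional use of \eqref{eq:ES} therefore gives
\[
\sum_{u\in I'}w(u)(R_u^j-R_u^{j+1})\prec2^j\alpha_2 .
\]
There are at most $n2^{-j}$ blocks at level $j$, and $\log_2n$ levels. In the same way, $\sum_uw(u)R_u^\ell\prec\sqrt n\,\alpha_1$.
\end{proof}

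\begin{lemma}\label{lem:plain}
For each $b$, let $\phi_b$ be a function of $z_b$ with $\Delta_x\phi_b\prec\alpha_1$ and $\Delta_x\Delta_{x'}\phi_b\prec\alpha_2$ for all $x,x'$. Then
\[
\sum_b(\phi_b-\E\phi_b)\prec(n+\tau n^{3/2})\alpha_1+n^{3/2}\alpha_2 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:div} to $\partial_x\sum_b\phi_b=\sum_by(x+b)\Delta_x\phi_b$, and then use \eqref{eq:ES}.
\end{proof}

\section{Main Results}
All results concern the decoder of Section \ref{sec:model}. Define
\[
\Lambda=\frac{d\,(1-2p)^{2^r}}{\ln d}.
\]

\begin{theorem}\label{thm:main}
Fix $\epsilon,\delta,A>0$. The following hold for all sufficiently large $m$, all $2\le r\le(1-\delta)m$, all $p\in(0,\frac12)$ and all iteration limits $M\ge1$.
\begin{enumerate}
\item[(i)] If $\Lambda\ge\frac14+\epsilon$, then $\Perr\le N^{-A}$.
\item[(ii)] If $\Lambda\le\frac14-\epsilon$, the decoder returns the received word with probability at least $1-N^{-1/2}$ when $r=2$, and at least $1-N^{-A}$ when $r\ge3$. Consequently $\Perr=1-o(1)$.
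\end{enumerate}
\end{theorem}

The first consequence is the decoding radius at fixed order.

\begin{corollary}
Fix $r\ge2$ and $a>0$, and let $1-2p=(am/d)^{1/2^r}$. Then $\Perr\to0$ if $a>\frac14\ln2$, and $\Perr\to1$ if $a<\frac14\ln2$.
\end{corollary}
\begin{proof}
Here $\Lambda\to a/\ln2$.
\end{proof}

The bound \eqref{eq:RL} needs $a>8(r+1)\ln2$, which is larger by a factor of $32(r+1)$. The guarantee for Dumer's algorithm $\Phi_r^m$ \cite[Thm.~2]{dumer} needs $a>\ln4$, which is larger by a factor of $8$. The RPA decoder thus improves on that guarantee, as was asked in \cite{RL}.

For a fixed channel, the theorem locates the critical value of $2^r$ up to an additive $o(1)$.

\begin{corollary}
Fix $p\in(0,\frac12)$ and $\epsilon>0$, and let $2\le r\le m$. Put
\[
c_p=\frac{\ln2}{\ln(1/\theta)},\qquad \omega_m=c_p\Big(m-\log_2\frac{c_pm^2\ln2}{4}\Big).
\]
Then $\Perr\to0$ if $2^r\le\omega_m-\epsilon$, and $\Perr\to1$ if $2^r\ge\omega_m+\epsilon$. In particular, $\Perr\to1$ along every sequence of RM codes with $m\to\infty$ and rate bounded away from zero.
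\end{corollary}
\begin{proof}
As a function of real $r\le3m/4$, the quantity $\Lambda=(d/\ln d)\,2^{-2^r/c_p}$ is decreasing. At $2^r=\omega_m\mp\epsilon$ it tends to $\frac14\,2^{\pm\epsilon/c_p}$. Theorem \ref{thm:main} therefore covers $r\le3m/4$. For $r>3m/4$ the rate tends to $1$, and the strong converse to the coding theorem gives $\Perr\to1$. Finally, a rate bounded away from zero forces $r\ge m/4$ for large $m$.
\end{proof}

The leading term $c_pm$ agrees with \cite[Cor.~III.1]{RL}, so that term cannot be improved by iterating. Our last result sharpens \eqref{eq:RL} at every blocklength.

\begin{theorem}\label{thm:explicit}
For all $2\le r\le m$, $p\in(0,\frac12)$ and $M\ge1$, we have $\Perr\le N^2\exp(-d\,\theta^{2^r}/2)$.
\end{theorem}

\subsection{Organization of the Paper}
Section \ref{sec:second} studies the first iteration on second-order codes, beginning with the FHT decoder and then turning to the vote. Section \ref{sec:higher} carries the conclusions up the recursion and proves Theorems \ref{thm:main} and \ref{thm:explicit}.

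\section{Analysis on Second-Order RM Codes}\label{sec:second}
Consider a call of order $2$ whose input $y:G\to\{\pm1\}$ has length $n$ and i.i.d.\ symbols of mean $\tau\ge0$. Put
\[
\lambda=\frac{n\tau^4}{4\ln n},\qquad T=\sqrt{n\ln n},\qquad q=n^{-(1-\sqrt\lambda)_+^2}.
\]
Throughout this section $\lambda\le\lambda_0$ for a fixed $\lambda_0$, so $\tau\le n^{-1/4+o(1)}$. The votes $S(x)$ are those of the first iteration.

\begin{theorem}\label{thm:second}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\frac14+\epsilon\le\lambda\le\lambda_0$, then w.o.p.\ $S(x)>0$ for all $x$.
\item[(ii)] If $\lambda\le\frac14-\epsilon$, there are a constant $c=c(\epsilon)\in(0,\frac1{20}]$ and functions $Z_x$ of $y$ such that, for large $n$:
\begin{enumerate}
\item[(a)] w.o.p., $y(x)S(x)\ge1.9\,T-|Z_x|$ for all $x$;
\item[(b)] $\Pr[\max_x|Z_x|\ge1.8\,T]\le n^{-0.6}$;
\item[(c)] $\partial_uZ_x\prec n^{2c}$ and $\partial_u\partial_vZ_x\prec n^{-1/2+3c}$ for all $u,v,x$.
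\end{enumerate}
\end{enumerate}
\end{theorem}

To see where $\frac14$ comes from, note that a projection is decoded correctly with probability about $q$. The signal in $S(x)$ is then about $\tau nq\approx n^{3/4}q$, while the pull towards $y(x)$ turns out to be about $2T$. These balance at $q\approx n^{-1/4}$, that is, at $\lambda=\frac14$.

Choose $\kappa=\kappa(\epsilon)>0$ so that $q\ge n^{-1/4+\kappa}$ in case (i) and $q\le n^{-1/4-\kappa}$ in case (ii). From now on,
\[
c=\min\{\kappa/2,\,1/20\}.
\]

\subsection{The Performance of the FHT Decoder}
The child in direction $b$ chooses from the $n$ words $\mathcal C_b=\{\pm\chi_s:s\cdot b=0\}$. It maximizes the correlation
\[
Q_b(f)=\tfrac12\sum_xz_b(x)f(x),
\]
which is a sum of $n/2$ independent signs. The mean $\mu_s$ of $Q_b(\chi_s)$ is $\sqrt\lambda\,T$ for $s=0$ and is zero otherwise. Let $Q_b^*$ be the largest correlation, and let $g_b\ge0$ be its gap to the second largest.

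For uniformly random words the typical size of $Q_b^*$ is known \cite{rodier}. We need a lower bound with a very small failure probability.

\begin{lemma}\label{lem:max}
For fixed $\xi\in(0,1)$, w.o.p.\ $(1-\xi)T\le Q_b^*\le\sqrt n\ln n$.
\end{lemma}
\begin{proof}
The upper bound follows from Hoeffding's inequality. For the lower bound, let
\[
F=\Big(\sum_{s\ne0,\ s\cdot b=0}\big(|Q_b(\chi_s)|-(1-\xi)T\big)_+^2\Big)^{1/2}.
\]
This is a convex function of $z_b$, and it is $\sqrt{n/2}$-Lipschitz by Parseval's identity. By moderate deviations,
\[
\E F^2\ge(n/2-1)(\xi T/2)^2n^{-(1-\xi/2)^2-o(1)}\ge n^{1+\xi/2}.
\]
Talagrand's inequality shows first that the median of $F$ is at least $(\E F^2)^{1/2}-O(\sqrt n)$, and then that $F>0$ w.o.p.
\end{proof}

The next lemma compares correlations from several projections with independent Gaussians. The directions may be linearly dependent. Put $\rho_s(t)=n^{-1/2}e^{-(t-\mu_s)^2/n}$.

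\begin{lemma}\label{lem:local}
Fix $j$ and $D$, and let $B$ be a half-space. Let $(b_i,s_i)$, $1\le i\le j$, be distinct pairs with $b_i\in B$ and $s_i\cdot b_i=0$. For integers $|t_i|\le\sqrt n\ln n$,
\[
\Pr[Q_{b_i}(\chi_{s_i})=t_i\text{ for all }i]\le C\prod_i\rho_{s_i}(t_i)+O(n^{-D}).
\]
\end{lemma}
\begin{proof}
Each coset of $\{0,b_i\}$ has exactly one point in $B$. Given the symbols outside $B$, the correlations are therefore linear forms:
\[
Q_i=\sum_{x\in B}a_i(x)y(x),\qquad a_i(x)=y(x+b_i)\chi_{s_i}(x).
\]
Let $i\ne k$. If $b_i=b_k$, the vectors $a_i,a_k$ are orthogonal. Otherwise, grouping $x$ with $x+b_i+b_k$ writes their inner product as a sum of $n/4$ independent bounded terms with means $O(\tau^2)$. It is thus $O_\prec(\sqrt n)$. Likewise, the conditional mean $\mu_i'=\tau\sum_{x\in B}a_i(x)$ of $Q_i$ is $\mu_{s_i}+O_\prec(n^{1/4})$. At a cost of $O(n^{-D})$, fix symbols outside $B$ for which these two errors are at most $n^{2/3}$ and $n^{1/3}$.

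Tilt the law of $y|_B$ by $\exp(\sum_ih_i(Q_i-\mu_i'))$, where $h_i=2(t_i-\mu_i')/n$. By Hoeffding's lemma, the normalizing constant is at most $\exp(\frac n4\sum_ih_i^2+o(1))$. The conditional probability of our event is hence at most $C\prod_ie^{-(t_i-\mu_{s_i})^2/n}$ times its tilted probability.

It remains to show that the tilted probability is $O(n^{-j/2})$. Under the tilt, the symbols are independent with means $o(1)$. Classify $x\in B$ by the pattern $(a_i(x))_i\in\{\pm1\}^j$. The patterns occurring at least $2^{-j}n/(8j)$ times span $\mathbb R^j$. Otherwise a unit vector orthogonal to them would give the Gram matrix of the $a_i$ a quadratic form of at most $n/8$, whereas that matrix is $\frac n2(\mathrm{Id}+o(1))$. Choose $j$ linearly independent such patterns and condition on the symbols outside their classes. The event then prescribes the sum of $y$ on each of the $j$ classes. These sums are independent, and each takes any given value with probability $O(n^{-1/2})$.
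\end{proof}

\begin{lemma}\label{lem:ties}
(a) For $1\le g\le\sqrt n$, we have $\#\{b:g_b\le g\}\prec g\sqrt n$.

(b) For fixed $\eta\in(0,\frac12)$ and $D$, there is a constant $J$ such that, with probability $1-O(n^{-D})$, fewer than $J$ words $f\in\mathcal C_b$ have $Q_b(f)\ge Q_b^*-n^{1/2-\eta}$.
\end{lemma}
\begin{proof}
Call $b$ \emph{crowded} if $J$ words have correlation within $g$ of $Q_b^*$. Fix a small $\xi>0$. By Lemma \ref{lem:max}, w.o.p.\ these correlations lie in $[(1-\xi)T,\sqrt n\ln n]$, so the words have distinct frequencies $s$. There are at most $Cg^{J-1}\sqrt n\ln n$ choices for the $J$ values. For $|t|\ge(1-\xi)T$ we have $\sum_s\rho_s(t)\le2n^{-1/2+2\xi}$. Sum Lemma \ref{lem:local} over values, signs and frequencies. For fixed $K$, any $K$ distinct directions in a half-space are then all crowded with probability at most
\[
C\Big(n^{3\xi J}(g/\sqrt n)^{J-1}\Big)^K+O(n^{-D}).
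\]
For (b), take $K=1$, $\xi=\eta/6$ and $J$ large. For (a), take $J=2$. The number of crowded directions in a half-space has $K$th factorial moment at most $C(n^{6\xi}g\sqrt n)^K$. Since $K$ and $\xi$ are arbitrary, (a) follows.
\end{proof}

We now smooth the FHT decision by a soft maximum, a standard device (see, e.g., \cite{CCK}). For $n^{-1/2+c}\le\beta\le1$, let $P_b$ be the probability measure on $\mathcal C_b$ proportional to $e^{\beta Q_b(f)}$. Write $\langle\cdot\rangle_b$ for averages under it, and $P_b(\pm\chi_s)$ for the total mass of $\chi_s$ and $-\chi_s$, which is zero if $s\cdot b\neq0$. Define
\begin{gather*}
U_b=\widehat z_b(0),\qquad \tU_b=\langle f(0)\rangle_b,\qquad \zeta_b=\min\{1,ne^{-\beta(g_b-4)}\},\\
\Gamma_b(x)=\big\langle(f(0)-\tU_b)f(x)\big\rangle_b=\sum_s\gamma_b(s)\chi_s(x).
\end{gather*}
The words other than $\widehat z_b$ have total mass at most $\zeta_b$, and $\langle|f(0)-\tU_b|\rangle_b=1-\tU_b^2$. Hence
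\begin{equation}\label{eq:soft}
|U_b-\tU_b|\le2\zeta_b,\qquad \sum_s|\gamma_b(s)|\le\min\{1,4\zeta_b\},\qquad |\gamma_b(s)|\le2P_b(\pm\chi_s).
\end{equation}
Lemma \ref{lem:ties}(a) with $g=4+(\ln n)^2/\beta$ gives
\begin{equation}\label{eq:zeta}
\sum_b\zeta_b\prec\sqrt n/\beta .
\end{equation}

We also regard $\tU_b$ as a function of real variables $z_b(x)\in[-1,1]$, one for each coset. Its first derivatives are $\beta\Gamma_b(x)$. A derivative of order $j\ge1$ is $\beta^j$ times a joint cumulant of $j+1$ signs under $P_b$, and so is $O(\beta^j)$. Differences are averages of derivatives, so $j$-fold $\Delta$-differences are also $O(\beta^j)$.

If only one variable is moved from its actual value, the derivative bound improves to $O(\beta^j\zeta_b)$. Indeed, the lead of $\widehat z_b$ falls by at most $4$, so $P_b$ stays within total variation distance $\zeta_b$ of a point mass, for which these cumulants vanish.

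\begin{lemma}\label{lem:weight}
For every $s$, we have $\sum_bP_b(\pm\chi_s)\prec nq$. Moreover, $|\E\tU_b|\le\E P_b(\pm\one)\le qn^{o(1)}$. If $\lambda\ge\frac14$, then $\E\tU_b\ge qn^{-o(1)}$.
\end{lemma}
\begin{proof}
Fix a small $\xi>0$. By Lemma \ref{lem:max}, w.o.p.\ every word with correlation below $(1-2\xi)T$ has mass at most $e^{-\xi n^c}$. By Lemma \ref{lem:local}, $K$ distinct directions orthogonal to $s$ in a half-space all have $|Q_b(\chi_s)|\ge(1-2\xi)T$ with probability at most $C(n^{5\xi}q)^K$. Factorial moments give the first claim, since $nq\ge1$.

By translation invariance, $\E\langle f(x)\rangle_b$ does not depend on $x$. Averaging over $x$ gives
\[
\E\tU_b=\E P_b(\one)-\E P_b(-\one).
\]
These expectations do not depend on $b$, so the second claim follows from the first.

For the third claim, let $a=(1+2\xi-\sqrt\lambda)_+$. The event $Q_b(\one)\ge(1+2\xi)T$ has probability at least $n^{-a^2-o(1)}$. By Lemma \ref{lem:local}, it occurs together with $\max_{s\ne0}|Q_b(\chi_s)|\ge(1+\xi)T$ with probability at most $n^{-a^2-2\xi+o(1)}$. On the rest of the event, $P_b(\one)\ge\frac12$. Also $\E P_b(-\one)\le n^{-1+5\xi}$, by Hoeffding's inequality and the first paragraph. Since $q\ge n^{-1/4}$ and $\xi$ is arbitrary, the claim follows.
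\end{proof}

\subsection{The Aggregation Step}
By translation it suffices to study the vote at $0$, which is
\begin{equation}\label{eq:vote}
S(0)=\tau\sum_bU_b+\sum_bw(b)U_b .
\end{equation}
The next lemma bounds sums like the second one as if the $w(b)$ were independent of their coefficients.

\begin{lemma}\label{lem:khin}
Let $x_0\in G$, and let $(R_b)$ be one of the families $(U_b)$, $(U_b-\tU_b)$ and $(\Gamma_b(x_0))$. If $\sum_bR_b^2\prec\sigma^2$ with $\sigma\ge1$, then $\sum_bw(x_0+b)R_b\prec\sigma$.
\end{lemma}
\begin{proof}
Fix $0<\eta\le c/2$ and put $g=n^{1/2-\eta}$. For a nonempty list $\mathcal L\subseteq\mathcal C_b$, let $R_b^{\mathcal L}$ be $R_b$ computed with $\mathcal L$ in place of $\mathcal C_b$. We use only two properties. First, $R_b^{\mathcal L}$ is a function of $(Q_b(f))_{f\in\mathcal L}$ bounded by $2$. Second, $|R_b-R_b^{\mathcal L}|\le Cne^{-n^{c/2}}$ whenever $\mathcal L$ contains every word with correlation within $g$ of $Q_b^*$. Both properties survive translation, so we may take $x_0=0$. We may also restrict $b$ to a subset of a half-space $B$.

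Fix an even $K$ and $D\ge K$. For $b_1,\dots,b_K\in B$, let $\mathcal S$ be the set of values occurring exactly once. We claim that
\begin{equation}\label{eq:claim}
\Big|\E\prod_iw(b_i)R_{b_i}\Big|\le Cn^{(-1/2+3\eta)|\mathcal S|}\,\E\prod_i|R_{b_i}|+O(n^{-D}).
\end{equation}
The idea is that each point of $\mathcal S$ can be exchanged with many other points without the $K$ children noticing.

\emph{Step 1: short lists.} Construct disjoint random sets $W_u\ni u$ for $u\in\mathcal S$, independently of $y$. Each point of $B\setminus\{b_1,\dots,b_K\}$ independently joins $W_u$ with probability $n^{-4\eta}$ for each $u$, and otherwise joins none. Let $W=\bigcup_uW_u$. Let $\mathcal F$ be the $\sigma$-field generated by these sets and the symbols outside $W$. Put
\[
Q_i^{\mathrm{out}}(f)=\sum_{x\in B\setminus W}y(x)y(x+b_i)f(x),\qquad
\mathcal L_i=\{f\in\mathcal C_{b_i}:Q_i^{\mathrm{out}}(f)\ge\max Q_i^{\mathrm{out}}-3g\}.
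\]
These lists are $\mathcal F$-measurable. Since $|W|\prec n^{1-4\eta}$, Hoeffding's inequality gives
\[
Q_{b_i}(f)-Q_i^{\mathrm{out}}(f)\prec n^{1/2-2\eta}+\tau^2n^{1-4\eta},
\]
so w.o.p.\ all these differences are at most $g$ in absolute value. In that case $\mathcal L_i$ contains every word within $g$ of $Q_{b_i}^*$, and only words within $5g$ of it. By Lemma \ref{lem:ties}(b), there is a constant $J$ such that, with probability $1-O(n^{-D})$, all the lists have size at most $J$ and
\[
F:=\prod_iR_{b_i}^{\mathcal L_i}=\prod_iR_{b_i}+O(n^{-D}).
\]

\emph{Step 2: twins.} Call $x\in W_u$ a \emph{twin} of $u$ if $y(x+b_i)=y(u+b_i)$ and $f(x)=f(u)$ for all $i$ and all $f\in\mathcal L_i$. This property is $\mathcal F$-measurable, because $x+b_i$ and $u+b_i$ lie outside $B$. When the lists have size at most $J$, the conditions $f(x)=f(u)$ define an affine subspace of $B$ through $u$ of codimension at most $KJ$. There are at most $n^{KJ}$ such subspaces.

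Fix one of them, and let $\mathbb V$ be the span of $b_1,\dots,b_K$. The subspace contains $\Omega(n)$ points lying in distinct cosets of $\mathbb V$ other than $\mathbb V$ itself. Given $y|_{\mathbb V}$, these points independently satisfy the remaining conditions for being a twin, each with probability at least $4^{-K}n^{-4\eta}$. Apply a Chernoff bound and a union bound over the subspaces. With probability $1-O(n^{-D})$, every $u\in\mathcal S$ then has $\Omega(n^{1-4\eta})$ twins.

\emph{Step 3: exchange.} Given $\mathcal F$, the symbols in $W$ are i.i.d. Permuting them among the twins of $u$ preserves $Q_{b_i}(f)$ for all $i$ and $f\in\mathcal L_i$, and so preserves $F$. If $\overline w_u$ is the average of $w$ over the twins of $u$, it follows that
\[
\E\Big[F\prod_{u\in\mathcal S}w(u)\,\Big|\,\mathcal F\Big]=\E\Big[F\prod_{u\in\mathcal S}\overline w_u\,\Big|\,\mathcal F\Big].
\]
By Step 2 and Hoeffding's inequality, $|\overline w_u|\le n^{-1/2+3\eta}$ with probability $1-O(n^{-D})$. The factors $w(b_i)$ with $b_i\notin\mathcal S$ are bounded and $\mathcal F$-measurable. Together with Step 1, this proves \eqref{eq:claim}.

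Finally, sum \eqref{eq:claim} over all tuples, grouped by their pattern of equalities. Put $\mathcal R=(\sum_bR_b^2)^{1/2}$. A value occurring once contributes a factor of at most $n^{-1/2+3\eta}\sum_b|R_b|\le n^{3\eta}\mathcal R$. A value occurring $j\ge2$ times contributes at most $\sum_b|R_b|^j\le\mathcal R^j$. Thus
\[
\E\Big(\sum_bw(b)R_b\Big)^K\le Cn^{3\eta K}\E\mathcal R^K+O(1).
\]
Since $\eta$ can be taken arbitrarily small and $K$ arbitrarily large, the lemma follows.
\end{proof}

We next estimate the first sum in \eqref{eq:vote}.

\begin{proposition}\label{prop:signal}
With $\beta=n^{-1/4+c}$,
\[
\sum_bU_b=\sum_b\E\tU_b+O_\prec\big(n^{3/4-c}+n^{7/8+c/2}\sqrt q\big).
\]
\end{proposition}
\begin{proof}
Let $F=\sum_b\tU_b$. By \eqref{eq:soft} and \eqref{eq:zeta}, $\sum_bU_b-F\prec n^{3/4-c}$. We bound $F-\E F$ using \eqref{eq:ES}.

Regard $F$ as a function of the real variable $y(x)\in[-1,1]$. Its first derivative is $\beta\sum_by(x+b)\Gamma_b(x)$, and its third is $O(\beta^3\sum_b\zeta_b)$. The difference $\partial_xF$ is the mean of the first derivative over $[-1,1]$. Apply the trapezoid rule and write $y=w+\tau$ to obtain
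\[
\partial_xF=\frac\beta2\sum_{t=\pm1}\Big[\sum_bw(x+b)\Gamma_b(x)\Big]_{y(x)=t}
+\beta\tau\sum_b\Gamma_b(x)+O\Big((\beta^3+\tau\beta^2)\sum_b\zeta_b\Big).
\]
In the middle term we used that resetting $y(x)$ changes $\Gamma_b(x)$ by $O(\beta\zeta_b)$.

By Lemma \ref{lem:khin}, \eqref{eq:soft} and \eqref{eq:zeta}, the first term is $O_\prec(\beta(\sqrt n/\beta)^{1/2})=O_\prec(n^{1/8+c/2})$. The last term is $O_\prec(n^{2c})$. As $c\le\frac1{20}$, their Euclidean norms over $x$ are $O_\prec(n^{3/4-c})$. For the middle term, Parseval's identity, \eqref{eq:soft}, \eqref{eq:zeta} and Lemma \ref{lem:weight} give
\[
\sum_x\Big(\sum_b\Gamma_b(x)\Big)^2
\le n\Big(\max_s\sum_b|\gamma_b(s)|\Big)\sum_{b,s}|\gamma_b(s)|\prec n\cdot nq\cdot\frac{\sqrt n}{\beta}.
\]
Its Euclidean norm is therefore $O_\prec(n\sqrt{q\beta})=O_\prec(n^{7/8+c/2}\sqrt q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}(i)]
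Since $q\ge n^{-1/4+\kappa}$, the error in Proposition \ref{prop:signal} is $O_\prec(n^{1-c/2}q)$. By Lemma \ref{lem:weight}, the main term is at least $n^{1-o(1)}q$. As $\tau\ge n^{-1/4}$, the first term of \eqref{eq:vote} exceeds $n^{1/2+\kappa/2}$ w.o.p. The second is $O_\prec(\sqrt n)$ by Lemma \ref{lem:khin}. Thus $S(0)>0$ w.o.p., and a union bound covers all $x$.
\end{proof}

\subsection{Stalling Below the Threshold}
Now let $\lambda\le\frac14-\epsilon$, so that $q\le n^{-1/4-\kappa}$. Proposition \ref{prop:signal} and Lemma \ref{lem:weight} give
\begin{equation}\label{eq:nosignal}
\tau\sum_bU_b\prec n^{1/2-c/2}.
\end{equation}
For the rest of this section we use the heavier smoothing $\beta=n^{-1/2+c}$. Separate the dependence on $z_b(0)$ by writing
\[
\tU_b=V_b+z_b(0)\Theta_b,\qquad \Theta_b=\Delta_0\tU_b .
\]
Neither $V_b$ nor $\Theta_b$ depends on $y(0)$ or $y(b)$, and $|V_b|\le1$. Their $j$-fold $\Delta$-differences are $O(\beta^j)$ and $O(\beta^{j+1})$ respectively. Define
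\[
Z=\sum_bw(b)V_b,
\]
and let $Z_x$ be $Z$ evaluated at the translate $y(x+\cdot)$. We have $\partial_0Z=0$, and for $b\ne0$,
\[
\partial_bZ=V_b+X_b,\qquad X_b=\sum_{a\ne b}w(a)y(a+b)\Delta_bV_a .
\]
The next lemma supplies what is needed for a Gaussian tail bound on $Z$ with variance $(1+o(1))n$.

\begin{lemma}\label{lem:kernel}
We have $\partial_bZ\prec n^{2c}$, $\partial_x\partial_bZ\prec n^{-1/2+3c}$ and $\sum_bV_bX_b\prec n^{3/4+3c}$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:div} with $\mathcal A=\{b\}$ gives $X_b\prec\sqrt n\beta+n\beta^2\prec n^{2c}$. For $x\notin\{0,b\}$,
\[
\partial_x\partial_bZ=O(\beta)+\sum_{a\notin\{b,x,b+x\}}w(a)y(a+b)y(a+x)\Delta_x\Delta_bV_a .
\]
With $\mathcal A=\{b,x\}$, the same lemma bounds this by $O_\prec(\beta+\sqrt n\beta^2+n\beta^3)$. For $x\in\{0,b\}$ the difference is zero. This proves the first two claims.

For the third, write
\[
\sum_bV_bX_b=\sum_aw(a)H_a,\qquad H_a=\sum_{b\ne a}y(a+b)V_b\,\Delta_bV_a .
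\]
We bound $H_a$ and its differences, and then apply Lemma \ref{lem:div} once more.

\emph{Size.} Lemma \ref{lem:div}, indexed by $u=a+b$, gives $H_a\prec n^{3/4}\beta+n\beta^2\prec n^{1/4+c}$.

\emph{Differences at $x\notin\{0,a\}$.} The terms $b\in\{x,a+x\}$ contribute $O(\beta)$ to $\partial_xH_a$. Every other term is $y(a+b)R_{a+b}$, where $R_{a+b}=\partial_x(V_b\Delta_bV_a)=O(\beta^2)$. By the product rule, $\partial_{x'}R_{a+b}=O(\beta^3)$ unless $x'\in\{x+a,x+b\}$. The point $x+a$ is not among the remaining indices $a+b$, and the point $x+b$ is covered by taking $\mathcal A=\{a+x\}$. Hence
\[
\partial_xH_a\prec\beta+n^{3/4}\beta^2+n\beta^3\prec n^{-1/4+2c}.
\]

\emph{The difference at $a$.} Since $\Delta_bV_a$ does not depend on $y(a)$,
\[
\partial_aH_a=\sum_{b\ne a}\Delta_aV_b\,\Delta_bV_a .
\]
For $b\notin\{0,a\}$, the derivative bounds give
\begin{equation}\label{eq:lin}
\Delta_bV_a=\beta\Gamma_a(b)+O(\beta^2).
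\end{equation}
Expanding $\Gamma_a$ in characters and using \eqref{eq:soft}, we get
\[
|\partial_aH_a|\le\beta\max_s\Big|\sum_{b\ne a}\chi_s(b)\Delta_aV_b\Big|+O(n\beta^3).
\]
By Lemma \ref{lem:plain} with $\alpha_1=\beta^2$ and $\alpha_2=\beta^3$, each inner sum is within $O_\prec(n^{1/4+2c})$ of its mean.

To bound the mean, note that the invertible linear maps fixing $b$ act transitively on $G\setminus\{0,b\}$. So $\E\Delta_aV_b$ is the same for all $a$ in that set. Exchange $a$ and $b$ in \eqref{eq:lin} and average over $a$. With \eqref{eq:soft} and Lemma \ref{lem:weight}, this gives
\[
|\E\Delta_aV_b|\le\beta\,\E|\gamma_b(0)|+O(\beta^2)\le n^{-3/4+c+o(1)}.
\]
Thus $\partial_aH_a\prec\beta n^{1/4+2c}=n^{-1/4+3c}$.

Lemma \ref{lem:div} with $\alpha_1=n^{1/4+c}$ and $\alpha_2=n^{-1/4+3c}$ now proves the third claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}(ii)]
Part (c) is contained in Lemma \ref{lem:kernel}.

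For (a), \eqref{eq:soft} and \eqref{eq:zeta} give $\sum_b(U_b-\tU_b)^2\prec n^{1-c}$. By Lemma \ref{lem:khin}, $\sum_bw(b)(U_b-\tU_b)\prec n^{1/2-c/2}$. Also $w(b)z_b(0)=y(0)+O(\tau)$ and $\tau n\beta\prec n^{1/4+c}$. Combining these with \eqref{eq:vote} and \eqref{eq:nosignal},
\begin{equation}\label{eq:three}
y(0)S(0)=y(0)Z+\sum_b\Theta_b+O_\prec(n^{1/2-c/2}).
\end{equation}
By Lemma \ref{lem:plain}, $\sum_b\Theta_b$ is within $O_\prec(n^{1/4+2c})$ of its mean. Translation invariance gives
\[
\tau^2\E V_b+\E\Theta_b=\E[z_b(0)\tU_b]=\frac2n\,\E\langle Q_b(f)\rangle_b .
\]
The entropy of $P_b$ is at most $\ln n$, so $\langle Q_b(f)\rangle_b\ge Q_b^*-(\ln n)/\beta$. By Lemma \ref{lem:max}, the right-hand side is therefore at least $(2-o(1))T/n$. Moreover $\tau^2\le T/n$, and $\E V_b=o(1)$ by Lemma \ref{lem:weight}. Hence $\sum_b\E\Theta_b\ge(2-o(1))T$. Part (a) follows from \eqref{eq:three} by translation and a union bound.

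For (b) we use Stein's method for concentration, in the manner of \cite{chatterjee}, with a truncated exponential. The logistic function $\varsigma(t)=1/(1+e^{-t})$ satisfies $\max\{|\varsigma''|,|\varsigma'''|\}\le\varsigma'\le\varsigma$. For $0\le h\le h_0:=1.8\,T/n$, put
\[
\psi(h)=n^4\,\E\,\varsigma(hZ-4\ln n),\qquad k(t)=n^4\varsigma'(ht-4\ln n).
\]
Then $|k'|\le hk$, $|k''|\le h^2k$ and $\E k(Z)\le\psi(h)$. Since $V_b$ does not depend on $y(b)$,
\[
\psi'(h)=\E[Zk(Z)]=(1-\tau^2)\,\E\sum_bV_b\,\partial_b\big(k(Z)\big).
\]
By Lemma \ref{lem:kernel} and Taylor's theorem, w.o.p.
\begin{align*}
\sum_bV_b\,\partial_b\big(k(Z)\big)&=k'(Z)\sum_b(V_b^2+V_bX_b)+O\big(h^2n^{1+5c}k(Z)\big)\\
&\le(1+o(1))\,nh\,k(Z).
\end{align*}
Here we used $\sum_bV_b^2\le n$, $\frac34+3c<1$ and $hn^{5c}=o(1)$. As $k\le n^4$, the exceptional event contributes at most $1$ to $\psi'$. Thus $\psi'(h)\le(1+o(1))nh\psi(h)+1$. Since $\psi(0)\le1$, integration gives
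\[
\psi(h_0)\le2\exp\big((1+o(1))nh_0^2/2\big)=n^{1.62+o(1)}.
\]
If $Z\ge1.8\,T$, then $h_0Z\ge3.24\ln n$, and so $n^4\varsigma(h_0Z-4\ln n)\ge\frac12n^{3.24}$. Markov's inequality gives $\Pr[Z\ge1.8\,T]\le n^{-1.62+o(1)}$. The same argument applies to $-Z$. A union bound over the $n$ translates proves (b).
\end{proof}

\section{Extension to Higher-Order RM Codes}\label{sec:higher}
Consider the tree of calls made during first iterations. A call at depth $j$ has order $r-j$. Its input has length $N_j=N/2^j$ and i.i.d.\ symbols of mean $\theta_j=\theta^{2^j}$. The calls of order $2$ therefore have
\begin{equation}\label{eq:dict}
n=4d,\qquad \tau=\theta_{r-2},\qquad \lambda=\Lambda\,\frac{\ln d}{\ln4d}.
\end{equation}
Let $e_j$ be the probability that a call at depth $j$ does not return $\one$, maximized over the priority orders. A call can tolerate some incorrect children, which lets us avoid the union bounds over children in \cite{RL,FRL}.

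\begin{lemma}\label{lem:rec}
For $0\le k\le r-1$, we have $e_0\le4^k\theta_k^{-1}\big(e_k+e^{-N_k\theta_k/4}\big)$.
\end{lemma}
\begin{proof}
Consider a call at depth $j<k$. Suppose that its input has sum at least $N_j\theta_j/2$, and that fewer than $N_j\theta_j/4$ of its children are incorrect. Then every $S(x)$ exceeds $-1$. Being odd, it is positive. The first iteration thus produces $\one$, and later iterations preserve it. By Hoeffding's and Markov's inequalities,
\[
e_j\le e^{-N_j\theta_j^2/8}+\frac4{\theta_j}\,e_{j+1}.
\]
The first term is at most $\nu:=e^{-N_k\theta_k/4}$. Hence $e_j+\nu\le(4/\theta_j)(e_{j+1}+\nu)$. Iterate this and use $\prod_{j<k}\theta_j\ge\theta_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We may assume $d\theta_r\ge1$, since otherwise the bound exceeds $1$. For calls of order $1$ we use the usual union bound, as in \cite[Lemma~5]{FRL}. There are $4d-1$ incorrect codewords, each differing from $\one$ in at least $d$ places, so $e_{r-1}\le(4d-1)e^{-d\theta_r/2}$. Apply Lemma \ref{lem:rec} with $k=r-1$. Since $\theta_{r-1}\ge\theta_r$ and $\theta_{r-1}^{-1}\le\sqrt d$,
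\[
\Perr\le4^rd^{3/2}e^{-d\theta_r/2}\le N^2e^{-d\theta_r/2}.\qedhere
\]
\end{proof}

For the converse, observe that a stalling child returns $\widehat z_b=z_b$. Its vote at $x$ is then $y(x+b)z_b(x)=y(x)$. Consequently,
\begin{equation}\label{eq:stall}
\text{a call of order at least $3$ stalls if more than half of its children stall.}
\end{equation}
Markov's inequality will cost a factor of $2$ at each level. To afford this for orders linear in $m$, we first improve the probability of stalling at order $3$.

\begin{lemma}\label{lem:third}
Consider a call of order $3$ whose input has $2n$ i.i.d.\ symbols of mean $\sqrt\tau$. If $n\tau^4/(4\ln n)\le\frac14-\epsilon$ for a fixed $\epsilon>0$, the call stalls w.o.p.
\end{lemma}
\begin{proof}
Theorem \ref{thm:second}(ii) applies to every child. With $h=(\ln n)/\sqrt n$, define the following function of a child's input:
\[
\phi=\varsigma\Big(\ln\sum_x\sum_{t=\pm1}e^{h(tZ_x-1.85\,T)}\Big).
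\]
If $\max_x|Z_x|\le1.8\,T$, then $\phi\le2ne^{-0.05(\ln n)^{3/2}}$. Thus $\E\phi=o(1)$ by part (b). By part (a), w.o.p.\ every child that does not stall has $\max_x|Z_x|\ge1.9\,T$, and hence $\phi\ge\frac12$.

View $\phi$ as a function of the vector $(Z_x)$. The absolute values of its first partial derivatives sum to $O(h)$, and those of its second partial derivatives sum to $O(h^2)$. Interpolate $(Z_x)$ bilinearly in the symbols at $u$ and $v$. The chain rule and part (c) give
\[
\partial_u\phi\prec n^{-1/2+2c},\qquad \partial_u\partial_v\phi\prec n^{-1+4c}.
\]
Now apply Lemma \ref{lem:plain} to the input of the parent, whose mean is at most $n^{-1/8+o(1)}$. It gives
\[
\sum_b\big(\phi(z_b)-\E\phi\big)\prec n^{7/8+2c}+n^{1/2+4c}.
\]
Both exponents are below $1$, because $c\le\frac1{20}$. So w.o.p.\ only $o(n)$ children fail to stall, and \eqref{eq:stall} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
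Use the notation \eqref{eq:dict}. Since $n\ge N^\delta$, an event that holds w.o.p.\ fails with probability smaller than any fixed power of $1/N$.

(i) Put $\lambda_0=2(A+2)/\delta$. If $\Lambda\ge\lambda_0$, Theorem \ref{thm:explicit} gives $\Perr\le N^2d^{-\lambda_0/2}\le N^{-A}$. Otherwise $\frac14+\frac\epsilon2\le\lambda\le\lambda_0$ for large $m$. Theorem \ref{thm:second}(i) then gives $e_{r-2}=O(n^{-D})$ for every fixed $D$. Apply Lemma \ref{lem:rec} with $k=r-2$. Since $\tau\ge n^{-1/4}$,
\[
\Perr\le N^3\big(O(n^{-D})+e^{-n^{3/4}/4}\big),
\]
which is at most $N^{-A}$ for large $D$ and $m$.

(ii) Here $\lambda\le\frac14-\epsilon$. If $r=2$, then $n=N$. Parts (a) and (b) of Theorem \ref{thm:second}(ii) show that the decoder stalls with probability at least $1-N^{-1/2}$.

If $r\ge3$, let $u_j$ be the probability that a call of order $j$ in the tree does not stall, maximized over the priority orders. Lemma \ref{lem:third} gives $u_3=O(n^{-D})$ for every fixed $D$. By \eqref{eq:stall} and Markov's inequality, $u_{j+1}\le2u_j$. Hence $u_r\le Nu_3\le N^{-A}$ for large $m$.

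A decoder that stalls is correct only if the channel made no error. For large $m$, we have $1-2^{r+1}p\le\theta^{2^r}\le\frac12$, so $p\ge2^{-r-2}$. The probability of no error is therefore at most $e^{-d/4}$, and $\Perr=1-o(1)$.
\end{proof}

\section{Conclusion and Future Work}
For orders $2\le r\le(1-\delta)m$, the hard-decision RPA decoder with one-dimensional projections has the threshold $d(1-2p)^{2^r}=\frac14\ln d$ over the BSC, whatever its iteration limit. Just above the threshold, a small minority of correct first-order decisions is enough to carry the vote. Below it, each received symbol reinforces itself and the decoder does not move.

Our converse does not cover list decoding, soft aggregation, or projections of higher dimension. The proof identifies the term $\sum_b\Theta_b$ in \eqref{eq:three} as the cause of stalling. It would be interesting to know whether iterations lower the threshold once this term is subtracted from the vote. Another open problem is to find the exact threshold of the iterated soft-decision decoder over general BMS channels.

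\end{document}
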